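# Time Complexity Analysis of Best-Fit Search in Noisy Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best-fit search asks for the position, among $N$, at which a text agrees best with a target of length $m\le N$, up to an error $\varepsilon$ in the fraction of matching letters. We relate its cost to the amount of noise $D$, the sum over all placements of the squared excess of the match over a background level. For every input over a fixed alphabet, given a bound $K\ge D/\varepsilon^2$, a randomised algorithm solves the problem in time $\tilde O(K+K_0)$, where $K_0=N/(\varepsilon\sqrt m)+(N/\varepsilon)^{2/3}$.

For $K_0\le K\le N$ the exponent is optimal, assuming that satisfiability with polynomially many clauses of unbounded width needs nearly exhaustive search. This lower bound requires $\varepsilon$ to be a sufficiently high inverse power of $\log N$, or an inverse power of $N$ polynomially larger than $m^{-1/2}$. Under the same assumption, tolerant testing of pattern matching cannot be done in time $N^{1-\delta}\mathrm{poly}(1/\varepsilon)$, although for $m=N$ it suffices to read $\tilde O(\sqrt N/\varepsilon)$ letters.

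Without any assumption, we prove that best-fit search admits a polynomial saving in time, uniformly over constant or inverse polylogarithmic $\varepsilon$, exactly when maximising a short sum of cosines over a range of integers does.

## 1. Introduction

Locating a feature in an image, a word in a corrupted text or a code in a radio signal all require the best instantiation of a known pattern to be found among many partial ones. For strings over a fixed alphabet the fast Fourier transform (FFT) scores all $N$ positions in nearly linear time [1]. Any substantially faster method must leave most of the data unread.

Stochastic Diffusion Search (SDS) [2] attempts this with a population of agents, each checking one letter at a time. Nasuto and Bishop [3] proved that SDS reaches a statistical equilibrium. They also measured its convergence time against three quantities: the size of the search space, the amount of noise, and the discrimination between the best instantiation and the disturbances. The time grew about linearly with size and was much more sensitive to discrimination than to noise. They left a reliable account of time complexity to future work. Other analyses of SDS, such as [4, 5], also concern that particular algorithm. They do not say how much of its cost belongs to the search problem itself.

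That question has been approached in the theory of sublinear algorithms. Andoni, Hassanieh, Indyk and Katabi [6] locate a noisy copy of a *random* target in time $\tilde O(N/m^{1/(1+f)})$, where $f$ is the exponent of a closest pair problem. Their published bound is $N/m^{0.359}$. For arbitrary strings and constant $\varepsilon$, Chan, Golan, Kociumaka, Kopelowitz and Porat [7] obtain time $\tilde O(N/m^{\gamma})$ with $\gamma$ roughly $\varepsilon^{1/3}$, so the saving disappears as $\varepsilon\to0$. Jin and Kociumaka [8] come close to the optimal number of letters read when the best instantiation has many times fewer mismatches than the positions to be rejected. They describe the case of a ratio $1+\varepsilon$ as wide open and suggest looking for conditional lower bounds. Sublinear search with many occurrences has also been studied when a Fourier sketch of the text is precomputed [9].

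In this article we will show that, in a wide range of parameters, the cost is governed by the amount of noise divided by the square of the discrimination.

Proposition 1 gives an algorithm with this cost, plus the overhead $K_0$, for arbitrary strings over a fixed alphabet. It needs no preprocessing, and $\varepsilon$ does not enter the exponent of $N$. On random strings with $m\le N^{2/3}$ and constant $\varepsilon$ it takes time $\tilde O(N/\sqrt m)$, which improves on [6] for every $f>1$. For random strings with $m=N$, the method of [6] remains faster.

Proposition 2 shows that, above the overhead, the exponent cannot be improved. It assumes a satisfiability hypothesis and needs $\varepsilon$ to be inverse polylogarithmic or inverse polynomial. For such $\varepsilon$ it supplies a lower bound of the kind suggested in [8].

Proposition 3 is unconditional and also covers constant $\varepsilon$. It shows that obtaining a polynomial saving on all inputs is equivalent to obtaining one for a problem whose instances have only polylogarithmically many bits.

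## 2. Best-Fit Search

In this section we explain informally the mechanisms behind the results.

Suppose that a long quotation is to be found in a badly scanned library. An SDS agent picks a place and compares one letter of the quotation with one letter of the library. New places are found only by uniform sampling, so about $N$ comparisons pass before a unique best place is first visited.

Letters can be used more economically. If we read some letters of the quotation and some of the library, then *every pair* of them tests one position. A small sample therefore contains enough evidence about all positions [8]. The difficulty is to evaluate that evidence without visiting the positions one by one.

We will add together the evidence for all positions that are congruent modulo a prime $q$. These $q$ sums are obtained directly from the sampled letters by FFTs of length $q$. A position whose score exceeds the background by $\varepsilon$ contributes $\varepsilon$ to its sum, and the other positions contribute a variance of about $D/q$. It therefore becomes visible when $q$ is about $D/\varepsilon^2$. Combining folding with subsampling is the idea of [6]. The recovery of large entries follows CountSketch [10], and sketching a product through its factors is in the spirit of [11].

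The obstacle to doing better comes from periodic disturbances. If corresponding stretches of the target and the text oscillate with the same frequency, their contribution to the score is a cosine of the position. Many stretches give a sum of cosines, and the best position is the one that aligns their phases best. We will see that this can encode satisfiability. Conversely, every score function is close to a sum of cosines outside a small set of positions, and this set can be found quickly.

## 3. Model

Write $[n]=\{0,\dots,n-1\}$ and $e(\phi)=e^{2\pi i\phi}$. The target is $x_0\dots x_{m-1}$ and the search space is $y_0\dots y_{N+m-2}$, with $m\le N$. The alphabet has a fixed size $\sigma\ge2$. The *score* of a position $t\in[N]$ is

$$p(t)=\frac1m\,\#\{j\in[m]:x_j=y_{j+t}\}.$$

This is the probability that an SDS agent at $t$ passes its test. *Best-fit search with discrimination* $\varepsilon\in(0,1]$ asks for a position $t$ with $p(t)\ge\max p-\varepsilon$.

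**Definition 1. Amount of noise.** Let a background level $b\in[0,1]$ be given, for example $b=1/\sigma$. For $t\in\mathbb Z$ put

$$c(t)=\frac1m\sum_j\big(\mathbf 1[x_j=y_{j+t}]-b\big),\qquad D=\sum_{t\in\mathbb Z}c(t)^2,$$

where $j$ runs over the indices for which both letters exist.

Thus $c(t)=p(t)-b$ on $[N]$. Placements overhanging an end of the text also count towards $D$, and there are fewer than $3N$ placements in all. A partial copy of the target with constant excess score contributes a constant to $D$. A uniformly random background contributes $O(N/m)$ in expectation when $b=1/\sigma$. We write

$$K_0(\varepsilon)=\frac N{\varepsilon\sqrt m}+\Big(\frac N\varepsilon\Big)^{2/3}.$$

Algorithms are randomised, have random access to the strings and must succeed with probability at least $2/3$. "With high probability" means with probability $1-O(1/N)$, and $\tilde O$ hides powers of $\log N$. Arithmetic is carried out to $O(\log N)$ bits, which makes rounding errors negligible throughout.

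**Definition 2. Cosine maximisation.** An instance consists of an integer $H$, an accuracy $\eta\in(0,1]$ and $n\le\eta^{-2}\log^2H$ pairs $(\alpha_l,\beta_l)$ of $O(\log H)$-bit numbers. The task is to estimate, to within $\eta$,

$$\max_{t\in[H]}f(t),\qquad f(t)=\frac1n\sum_{l=1}^n\cos2\pi(\alpha_lt-\beta_l).$$

This is a form of inhomogeneous simultaneous Diophantine approximation. Exhaustive search solves it with $H$ evaluations of $f$.

Longer sums reduce to this form by the following standard step, which we call *thinning*. Let $g$ be a real trigonometric polynomial whose coefficients have absolute sum at most $A$. Then $g/A$ is a weighted average of cosines, any unused weight being placed on $(\alpha,\beta)=(0,1/4)$. Sample $\lfloor\eta^{-2}\log^2H\rfloor$ terms according to these weights. By Hoeffding's inequality their average is within $\eta$ of $g/A$ on all of $[H]$, except with probability $e^{-\Omega(\log^2H)}$.

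Our lower bound uses the following assumption.

**CNF hypothesis.** *For every $\delta>0$ there is $C$ such that no randomised algorithm decides in time $O(2^{(1-\delta)d})$ the satisfiability of CNF formulae with $d$ variables and at most $d^C$ clauses, of arbitrary width.*

This is implied by the Strong Exponential Time Hypothesis [12], which concerns bounded width. A refutation of the Exponential Time Hypothesis, and hence of that bounded-width statement, has been announced [13]. To our knowledge it does not contradict the hypothesis above. All our reductions are unconditional, and Propositions 1 and 3 use no hypothesis.

## 4. Time Complexity of Best-Fit Search

We will first construct the algorithm, then prove the lower bound, and finally characterise when that bound holds.

Let $M=2^\ell$ satisfy $3N\le M<6N$, and let $J=\{-N+1,\dots,M-N\}$. The function $c$ vanishes outside $J$. A *fold modulo $q$* of a function $v:J\to\mathbb R$ is a vector

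$$V_{q,\theta}(u)=\sum_{t\in J,\ t\equiv u\ (\mathrm{mod}\ q)}v(t)\,e(\theta t),\qquad u\in\mathbb Z_q,$$

where $\theta$ is a multiple of $1/M$.

**Lemma 1.** *Let $0<\eta\le1$ and $K_0(\eta)\le B\le N$. With high probability, a sample of letters drawn in time $\tilde O(B)$ defines a function $\tilde c:J\to\mathbb R$ such that*

$$\|\tilde c-c\|_\infty\le\eta,\qquad\|\tilde c-c\|_2^2\le\eta^2B,$$

*and any fold of $\tilde c$ modulo $q$ can be computed in time $\tilde O(q+B)$.*

*Proof.* Put $w=CN\log N/(\eta^2B)$ for a large constant $C$, and suppose first that $w\le m$. Sample the letters of $x$ and $y$ independently with the respective probabilities

$$r_x=\min\{1,\sqrt{wN}/m\},\qquad r_y=\frac w{r_xm}=\max\{w/m,\sqrt{w/N}\}\le1.$$

The expected sample size is at most $3\sqrt{wN}+2wN/m$. This is $\tilde O(B)$, because $B^3\ge N^2/\eta^2$ and $B^2\ge N^2/(\eta^2m)$. With high probability the actual size is also $\tilde O(B)$. The sample is generated by drawing the geometric gaps between its elements.

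Let $\xi_j$ and $\zeta_i$ indicate the sampled letters, and define

$$\tilde c(t)=\frac1w\sum_j\xi_j\zeta_{j+t}\big(\mathbf 1[x_j=y_{j+t}]-b\big).$$

For fixed $t$ the summands are independent, and each differs from its mean by at most $1/w$. Their sum has mean $c(t)$ and variance at most $1/w$. With $\tau=\eta\sqrt{B/(3N)}$, Bernstein's inequality gives

$$P\{|\tilde c(t)-c(t)|>\tau\}\le2e^{-3\tau^2w/8}=2e^{-(C/8)\log N}.$$

There are fewer than $3N$ placements, so both error bounds follow.

The fold of $\tilde c$ at $u$ equals

$$\frac1w\sum_a\ \sum_{i-j\equiv u}\Big[\xi_j(\mathbf 1[x_j=a]-b)\,e(-\theta j)\Big]\Big[\zeta_i\mathbf 1[y_i=a]\,e(\theta i)\Big],$$

where $a$ runs over the alphabet. We add up each bracket within residue classes modulo $q$, in time $\tilde O(q+B)$. It remains to compute $\sigma$ cyclic correlations of length $q$ by FFT.

If $w>m$, then $B\ge N^2/(\eta^2mB)>N/(C\log N)$. In this case we read every letter, take $\tilde c=c$, and compute the folds in the same way. ■

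**Lemma 2.** *Let $B\ge1$ and let $v:J\to\mathbb R$ satisfy $\|v\|_2^2\le\eta^2B$. Suppose that its folds modulo $q$ can be computed in time $\tilde O(q+B)$. Then in time $\tilde O(B)$ one can list the nonzero values of a function $v^*$ which, with high probability, satisfies $\|v^*-v\|_\infty\le\eta$.*

*Proof.* Choose $q$ uniformly among the first $\lceil128\ell^2B\rceil$ primes, so that $q=\tilde O(B)$. Choose $\theta$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. For fixed $t\in J$ write

$$V_{q,\theta}(t\bmod q)=v(t)e(\theta t)+Z.$$

The functions $\theta\mapsto e(\theta t')$, $t'\in J$, are orthogonal. A nonzero difference of elements of $J$ has at most $\ell$ prime divisors. Hence

$$E|Z|^2=\sum_{t'\ne t}P\{q\mid t'-t\}\,v(t')^2\le\frac{\eta^2}{128\ell},\qquad P\{|Z|>\eta/4\}\le\frac1{8\ell}.\tag{1}$$

Compute the folds at $\theta$ and at $\theta_i=\theta+2^{-i}$ for $1\le i\le\ell$. Modulo 1, each $\theta_i$ has the same distribution as $\theta$. So with probability at least $3/4$ all $\ell+1$ errors at $t$ are at most $\eta/4$.

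Suppose that this happens and that $|v(t)|>\eta$. Put $u=t\bmod q$. Since $\arcsin(1/4)<\pi/8$, the argument of $V_{q,\theta_i}(u)/V_{q,\theta}(u)$ is within $\pi/4$ of $2\pi t/2^i$. Given $t\bmod2^{i-1}$, the two possible values of $e(t/2^i)$ are antipodal, so this ratio determines $t\bmod2^i$. Successively we recover $t\bmod M$, and hence $t$.

Apply this decoding to every residue $u$, obtaining at most one candidate from each. After $O(\log N)$ independent repetitions we have $\tilde O(B)$ candidates. With high probability they include every $t$ with $|v(t)|>\eta$.

Finally draw $O(\log N)$ fresh pairs $(q,\theta)$. For each candidate let $v^*(t)$ be the median of the numbers $\mathrm{Re}\,[V_{q,\theta}(t\bmod q)e(-\theta t)]$. By (1), with high probability all these medians are within $\eta/4$ of the true values. Put $v^*=0$ elsewhere. ■

**Proposition 1.** *For arbitrary strings over a fixed alphabet, given $K\ge D/\varepsilon^2$, best-fit search can be solved with high probability in time*

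$$\tilde O\big(\min\{N,\ K+K_0(\varepsilon)\}\big).$$

*The algorithm also returns a table, stored by its nonzero entries, which gives every $c(t)$ to within $\varepsilon/2$. If no bound on $D$ is given, time $\tilde O((D+K_0(\varepsilon))/\varepsilon^2)$ suffices.*

*Proof.* Put $\eta=\varepsilon/4$ and $B=16K+K_0(\eta)$. If $B>N$, compute all scores by FFT. Otherwise apply Lemma 1. Since $\|c\|_2^2\le\eta^2B$, we have $\|\tilde c\|_2^2\le4\eta^2B$. Lemma 2, with $4B$ in place of $B$, gives a table $c^*$ with $\|c^*-c\|_\infty\le\varepsilon/2$. A maximiser of $c^*$ on $[N]$ solves the problem. To find one, we examine the listed positions and one unlisted position, if there is any.

Now suppose that $D$ is unknown. Choose a uniform placement $t$ and two independent indices in $[m]$. Multiply the two corresponding summands of $mc(t)$, counting a missing summand as zero. The product lies in $[-1,1]$, and its mean is $D$ divided by the number of placements. With $K_0=K_0(\varepsilon)$, Hoeffding's inequality shows that

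$$\tilde O\big(N^2/(\varepsilon^4K_0^2)\big)\le\tilde O(K_0/\varepsilon^2)$$

samples estimate $D$ to within $\varepsilon^2K_0$. This gives a valid bound $K\le D/\varepsilon^2+2K_0$. ■

The last statement concerns a difficulty noted in [3], where the halting parameters depend on the unknown quality of the best instantiation. Here the search determines its own duration from the data.

We turn to the lower bound. Fix exponents satisfying

$$0<\mu\le1,\qquad\nu\ge0,\qquad1-\mu+2\nu<\kappa\le1,\tag{2}$$

and put $m=\lceil N^\mu\rceil$ and $K=N^\kappa$. The discrimination will be $\varepsilon=N^{-\nu+o(1)}$. Condition (2) says that the permitted noise $\varepsilon^2K$ is polynomially larger than the noise $N/m$ of a random background. If $\nu<\mu/2$, it holds throughout the range $K_0(\varepsilon)\le K\le N$, since then $\kappa\ge1-\mu/2+\nu>1-\mu+2\nu$.

Call an instance *admissible* if it is binary and $D\le\varepsilon^2K$ for $b=1/2$. The next lemma plants a sum of cosines in admissible instances. Its random phase identity is the one behind random Fourier features [14].

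**Lemma 3.** *Assume (2), $\varepsilon=N^{-\nu+o(1)}$ and $0<\delta<1$. Suppose that on admissible instances $\max p$ can be estimated to within $2\varepsilon$, with probability at least $3/5$, in time $O(K^{1-\delta})$. Given $H$, put $N=\lceil H^{1/(2\kappa)}\rceil$. If $\eta=H^{-o(1)}$ and $96\varepsilon\le\eta\le1$, then cosine maximisation with accuracy $\eta$ can be solved in time $O(H^{1-\delta/3})$.*

*Proof.* Replace $f$ by $(1+f)/2$. Then $0\le f\le1$, we need accuracy $\eta/2$, and still $f(t)=E\cos2\pi(\alpha t-\beta)$ for a random pair $(\alpha,\beta)$ that is easy to sample. Put

$$\lambda=\frac{96\varepsilon}\eta,\qquad W=\Big\lfloor\frac{\eta^2\min\{m,K\}}{\log^2N}\Big\rfloor,\qquad\Lambda=\Big\lfloor\frac{\eta W}4\Big\rfloor,\qquad R=\Big\lceil\frac K{4m}\Big\rceil.$$

We have $K=\Theta(\sqrt H)$, $RW\le2\eta^2K/\log^2N$ and $R\Lambda=K^{1-o(1)}$. Fix a window $I=[t_0,t_0+R\Lambda)\subseteq[W,H-W)$ and put $t_r=t_0+r\Lambda$ for $r\in[R]$.

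*Construction.* Divide $[m]$ into $\lfloor m/W\rfloor$ consecutive blocks of length $W$ and a remainder. Give each block $k$ an independent copy $(\alpha_k,\beta_k)$ of the pair, and an independent uniform phase $\phi_k\in[0,1)$. For $j$ in block $k$ and $r\in[R]$ set

$$X_j=\cos2\pi(\alpha_kj+\phi_k),\qquad Y_{2rm+j}=\lambda\cos2\pi\big(\alpha_k(j+t_r)+\phi_k-\beta_k\big).$$

All other entries are zero. The sites $[2rm,(2r+1)m)$ lie in $[N]$ by the choice of $R$. Given $X$ and $Y$, choose independent letters $x_j,y_i\in\{-1,1\}$ with means $X_j,Y_i$.

These strings need not be written down. Each letter, and the data of its block, is generated when first needed and then stored. Reading a letter thus costs $N^{o(1)}$ time.

*Scores.* We have $c(t)=\frac1{2m}\sum_jx_jy_{j+t}$. Let $C(t)=\frac1{2m}\sum_jX_jY_{j+t}$ be its conditional mean. Entries from different blocks are independent and have mean zero. If $j$ and $j+u$ lie in the same block, averaging over the phase and the pair gives

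$$E[X_jY_{2rm+j+u}]=\tfrac\lambda2f(t_r+u).$$

A placement meets at most one site. Therefore, for $|u|<m$,

$$EC(2rm+u)=\rho\,\Big(1-\frac{|u|}W\Big)_+f(t_r+u),\qquad\rho=\frac{\lambda W\lfloor m/W\rfloor}{4m}\in\Big[\frac\lambda8,\frac\lambda4\Big].\tag{3}$$

At all other placements $C=0$.

Changing the data of one block alters at most $2W$ products in $C(t)$, and so changes $C(t)$ by at most $2\lambda W/m$. The inequalities of McDiarmid and Hoeffding give

$$P\{|c(t)-EC(t)|>\varepsilon\}\le2e^{-\varepsilon^2m/(8\lambda^2W)}+2e^{-\varepsilon^2m/2}.$$

The first exponent has order at least $\log^2N$. The second is at least a positive power of $N$, by (2). Hence $\|c-EC\|_\infty\le\varepsilon$ with high probability.

*Noise.* The Efron–Stein inequality gives $\mathrm{Var}\,C(t)\le2\lambda^2W/m$ at each of the at most $2mR$ placements meeting a site. The conditional variance of $c(t)$ is at most $1/(4m)$. Together with (3), this yields

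$$ED\le2WR\rho^2+4\lambda^2WR+N/m\le5\lambda^2WR+N/m=o(\varepsilon^2K).$$

By Markov's inequality the instance is admissible with probability $1-o(1)$.

*Reduction.* Every point of $I$ has the form $t_r+u$ with $0\le u<\Lambda$. Every point $t_r+u$ with $|u|<W$ lies in $[H]$. So (3) implies

$$\max_If-\eta/4\ \le\ \rho^{-1}\max_{[N]}EC\ \le\ \max_{[H]}f.$$

Run the assumed algorithm, stopping it at its time bound. Subtract $1/2$ from its answer and divide by $\rho$. Since $3\varepsilon/\rho\le\eta/4$, with probability at least $3/5-o(1)$ the result lies in

$$\big[\max_If-\eta/2,\ \max_{[H]}f+\eta/2\big].$$

The median of $O(\log H)$ independent runs lies there with probability at least $1-H^{-2}$.

Cover $[W,H-W)$ by $O(H/(R\Lambda))$ windows, and evaluate $f$ directly at the remaining $2W$ points. The largest number obtained is within $\eta/2$ of $\max_{[H]}f$. The total time is

$$H^{o(1)}\big(HK^{-\delta}+K\big)=H^{1-\delta/2+o(1)}.\qquad■$$

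Lemma 3 also applies to a search algorithm running in time $O(K^{1-\delta})$. The score of the position it returns can be estimated to within $\varepsilon$ by $O(\varepsilon^{-2}\log N)$ comparisons. Since $2\nu<\kappa$, this fits in the time bound once $\delta$ is taken below $1-2\nu/\kappa$.

**Lemma 4.** *Let $0<\delta<1$. Suppose that, for every constant $C'$, cosine maximisation with accuracy $(\log H)^{-C'}$ can be solved in time $O(H^{1-\delta})$. Then the CNF hypothesis is false.*

*Proof.* Consider a formula with $d$ variables and $n\le d^C$ clauses, none containing a variable twice. Put

$$L=\lceil4/\delta\rceil,\qquad k=\lceil L\log_2(n+1)\rceil=O(\log d).$$

We first apply Schuler's width reduction [15]. Process the clauses in order. While the current clause is not yet satisfied and has more than $k$ unassigned literals, branch in two ways: either shorten it to the first $k$ of them, or set these $k$ literals to false. The second choice is made at most $d/k$ times on any path, and the list of clauses at which it is made determines the path. We obtain at most $(n+1)^{d/k}\le2^{d/L}$ formulae of width at most $k$. The original formula is satisfiable exactly when one of them is. Fix one of them, regarded as $n$ clauses, possibly constant, on $d$ variables.

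Divide the variables into $\lceil d/L\rceil$ groups of $L$, adding dummy variables if necessary. Identify an assignment to group $i$ with a digit $z_i\in[2^L]$. Put $G=2^{L+1}$ and $H=G^{\lceil d/L\rceil}$, and encode a full assignment as

$$t=\sum_{i\ge0}2z_iG^i\in[H].$$

The fractional part of $t/G^{i+1}$ then lies in $[2z_i/G,(2z_i+1)/G)$.

On $\mathbb R/\mathbb Z$ define, for $z\in[2^L]$, the convolution

$$\psi_z=G\cdot\mathbf 1_{[(2z-1/2)/G,\,(2z+3/2)/G)}*\mathbf 1_{[-1/(2G),\,1/(2G)]}.$$

These functions are nonnegative and sum to 1, and $\psi_z=1$ on $[2z/G,(2z+1)/G]$. By the Cauchy–Schwarz inequality and Parseval's identity, the Fourier coefficients of $\psi_z$ have absolute sum at most $G\sqrt{2/G}\sqrt{1/G}=\sqrt2$. The coefficient of index $j\ne0$ has modulus at most $G/(\pi j)^2$.

For an arbitrary integer $t$, assign the groups independently, giving group $i$ the value $z$ with probability $\psi_z(t/G^{i+1})$. Let $F(t)$ be the expected fraction of satisfied clauses. If the formula is satisfiable, then $F=1$ at the code of a satisfying assignment. Otherwise $F(t)\le1-1/n$ for every $t$.

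The probability of satisfying one clause is a sum of at most $2^{Lk}$ products, each of at most $k$ functions $\psi_z(t/G^{i+1})$. Hence $F$ is a trigonometric series whose coefficients have absolute sum at most

$$A=G^k=d^{O(1)}.$$

Truncate every $\psi_z$ to the indices $|j|\le T=8nAkG$. The discarded coefficients of each factor have absolute sum at most $G/T$, so $F$ changes by at most $AkG/T=1/(8n)$. The result is a real trigonometric polynomial with $2^{O(\log^2d)}$ terms, and we write it out.

Apply thinning and then the assumed algorithm, each with accuracy at most $1/(8nA)$. An accuracy $(\log H)^{-C'}$ suffices for a suitable constant $C'$. We obtain $\max_{[H]}F$ to within $3/(8n)$, which decides satisfiability. With $O(d)$ repetitions for each formula, the total time is

$$2^{d/L}\,2^{(1+1/L)(1-\delta)d}\,2^{o(d)}\le2^{(1-\delta/2+o(1))d}.$$

The saving does not depend on $C$. ■

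**Proposition 2.** *Assume the CNF hypothesis. Fix exponents satisfying (2), and let $\delta>0$.*

1. *If $\nu>0$, best-fit search on admissible instances with $\varepsilon=N^{-\nu}$ cannot be solved in time $O(K^{1-\delta})$.*
2. *If $\nu=0$, the same is true with $\varepsilon=(\log N)^{-C}$, for some constant $C$ depending on $\mu,\kappa,\delta$.*

*Both statements also hold for estimating $\max p$ to within $2\varepsilon$.*

*Proof.* Suppose that one of the statements fails, and decrease $\delta$ below $1-2\nu/\kappa$ if necessary. Let $\eta=(\log H)^{-C'}$ for an arbitrary $C'$. In the first case $96\varepsilon\le\eta$ for large $H$. In the second case this holds with $C=C'+1$. Lemma 3 solves cosine maximisation in time $O(H^{1-\delta/3})$ for every $C'$. By Lemma 4 this contradicts the hypothesis. ■

A *tolerant tester* [8] distinguishes texts containing the target with at most $k'$ mismatches from texts in which every position has more than $k$ mismatches.

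**Corollary 1.** *Under the CNF hypothesis there is no $\delta>0$ such that tolerant testing with $k\ge(1+\varepsilon)k'$ can be done in time $N^{1-\delta}\mathrm{poly}(1/\varepsilon)$, even for binary strings with $m=N$.*

*Proof.* Put $\Delta=\lceil\varepsilon m\rceil$. Run the tester, with $O(\log N)$ repetitions, on all pairs $(k',k)=(i\Delta,(i+1)\Delta)$ with $k<m$. This determines the least number of mismatches to within $\Delta$. For every inverse polylogarithmic $\varepsilon$ it therefore estimates $\max p$ to within $2\varepsilon$ in time $O(N^{1-\delta/2})$. This contradicts Proposition 2 with $\mu=\kappa=1$. ■

The obstacle is purely computational. Taking $w$ of order $\varepsilon^{-2}\log N$ in the proof of Lemma 1 recovers the known fact [8] that $\tilde O(\sqrt N/\varepsilon+N/(m\varepsilon^2))$ letters determine all scores to within $\varepsilon$, whatever the noise.

It remains to ask whether a hypothesis was needed, and what happens when $\varepsilon$ is constant. We consider two *classes of accuracies*: all positive constants, and all inverse powers of the logarithm of the problem size ($N$ or $H$).

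We will use the sparse Fourier transform of Hassanieh, Indyk, Katabi and Price [16] in the following form. For a bounded function $X$ on $\mathbb Z_M$, with $M$ a power of two, write $\hat X(\omega)=M^{-1}\sum_jX(j)e(-\omega j/M)$. Given $s$, in time $\tilde O(\sqrt{Ms})$ one can list the nonzero entries of a vector $z$ such that, with probability $1-O(1/M)$,

$$\|z-\hat X\|_\infty\le\|\hat X\|_2/\sqrt s.\tag{4}$$

**Proposition 3.** *Fix the alphabet and either class of accuracies. The following statements are equivalent. In each, the exponents are independent of the accuracy, while the algorithm and the implied constant may depend on it.*

*(a) For some $\delta>0$, cosine maximisation can be solved in time $O(H^{1-\delta})$ for every accuracy in the class.*

*(b) For some $\delta>0$, best-fit search with $m=N$ and unrestricted noise can be solved in time $O(N^{1-\delta})$ for every $\varepsilon$ in the class.*

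*(c) For some $\delta>0$ and some $\mu,\kappa$ satisfying (2) with $\nu=0$, best-fit search on admissible instances can be solved in time $O(K^{1-\delta})$ for every $\varepsilon$ in the class.*

*Moreover, if (a) holds with $\delta<1$, then the problem in (b) can be solved in time $\tilde O(N^{(1+\delta)/(1+2\delta)})$.*

*Proof.* Statement (b) implies (c) with $\mu=\kappa=1$, and (c) implies (a) by Lemma 3. Assume (a) with $\delta<1$. Let $m=N$ and take $b=0$, so that $c=p$ on $[N]$. Put $\eta=\varepsilon/16$ and $s=\lceil N^{1/(1+2\delta)}\rceil$.

*The periodic part.* Let $X_a$ and $Y_a$ indicate the letter $a$ in $x$ and $y$, padded with zeros to functions on $\mathbb Z_M$. Their transforms have $\ell_2$ norm at most 1, and for $t\in J$

$$c(t)=\frac MN\sum_a\sum_\omega\overline{\hat X_a(\omega)}\,\hat Y_a(\omega)\,e(\omega t/M).\tag{5}$$

Apply (4) to each of these functions, and discard the entries of modulus below $2/\sqrt s$. A retained entry corresponds to a true coefficient of modulus at least $1/\sqrt s$. The resulting approximation $z$ of a transform $\hat X$ therefore has at most $s$ nonzero entries and satisfies

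$$|z|\le2|\hat X|\ \text{ pointwise},\qquad\|z-\hat X\|_\infty\le3/\sqrt s.$$

Substitute the approximations in (5), and let $g$ be the real part of the result. It has $O(s)$ terms. By the Cauchy–Schwarz inequality its coefficients have absolute sum at most $A=24\sigma$. If $z,z'$ approximate $\hat X,\hat Y$, then

$$\big\|\overline{\hat X}\hat Y-\bar zz'\big\|_2\le\|\hat X-z\|_\infty\|\hat Y\|_2+\|z\|_2\|\hat Y-z'\|_\infty\le9/\sqrt s.$$

By Parseval's identity the remainder $h=c-g$ satisfies $\sum_{t\in J}h(t)^2=O(N/s)$.

*Folds of $g$.* These can be computed in time $\tilde O(q+s)$. Represent each nonempty residue class by its least element $u$ in $J$. The size of the class takes at most two values, each on an interval of $u$. Summing geometric series shows that, on each such interval, the fold is a trigonometric polynomial in $u$ with $O(s)$ terms.

Such a polynomial is evaluated on an interval of length at most $q$ by a nonuniform FFT (see [17]). Shift the interval into $[q]$ and write each frequency as $k/q+\phi$, with $k$ an integer and $|\phi|\le1/q$. Expand $e(\phi u)$ to $O(\log N)$ Taylor terms. Each power of $u$ then requires one FFT of length $q$.

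*The exceptional positions.* Choose $B=\tilde O(N^{2/3}+s)$ with $B\ge K_0(\eta)+s$ and $\eta^2B\ge\|h\|_2^2$. This is possible because $N/s\le N^{2/3}$, and $B\le N$ for large $N$. Apply Lemma 1, and then Lemma 2 to $v=\tilde c-g$ with $4B$ in place of $B$. We obtain a table $h^*$ with $\|h^*-h\|_\infty\le2\eta$. Let

$$S=\{t\in[N]:|h^*(t)|\ge3\eta\}.$$

On $S$ we have $|h|\ge\eta$, so $|S|=\tilde O(N/s)$. On the rest of $[N]$ we have $|p-g|\le5\eta$.

*The search.* Partition $[N]$ into the single points of $S$ and intervals of length at most $s$ that avoid $S$. This needs $\tilde O(N/s)$ pieces.

On a piece of length at most $s^{1-\delta}$, estimate every score to within $\eta$ by $\tilde O(1)$ random comparisons. On a longer piece, translate $g$, apply thinning, and call the algorithm of (a), both with accuracy at most $\eta/A$. Such a piece has length $N^{\Omega(1)}$, so a suitable accuracy exists in the chosen class. Take the median of $O(\log N)$ repetitions.

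With high probability we now know the maximum of $p$ on every piece to within $7\eta$. Select the piece with the largest estimate, estimate all its scores to within $\eta$, and return the best position. The loss is at most $14\eta+2\eta=\varepsilon$. The total time is

$$\tilde O\big(\sqrt{Ns}+N^{2/3}+s+Ns^{-\delta}\big)=\tilde O\big(N^{(1+\delta)/(1+2\delta)}\big).\qquad■$$

Thus, within either class, a polynomial improvement on Proposition 1 at a single point of the range $K_0\le K\le N$ would give a polynomially sublinear algorithm for $m=N$ and arbitrary noise.

Proposition 3 also shows that some hypothesis is needed in Corollary 1. Instances of cosine maximisation have polylogarithmically many bits, and a proposed maximiser can be evaluated in time polynomial in that length. If $\mathrm P=\mathrm{NP}$, then (a) holds for every $\delta<1$. Best-fit search with $m=N$ then takes time $O(N^{2/3+\gamma})$ for every $\gamma>0$, in either class. An unconditional proof of the inverse polylogarithmic lower bound behind Corollary 1 would therefore separate P from NP.

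## Numerical Examples

The table lists exponents of $N$ obtained from the bounds above. "Polylog" means $\varepsilon=(\log N)^{-C}$, with optimality understood as in part 2 of Proposition 2. Logarithmic factors are omitted.

| $m$ | $\varepsilon$ | $D$ | Letters that suffice | Time, Proposition 1 | Optimal under the CNF hypothesis |
|---|---|---|---|---|---|
| $N$ | polylog | $N$ | 0.5 | 1 | yes |
| $N$ | polylog | $N^{0.8}$ | 0.5 | 0.8 | yes |
| $N$ | $N^{-0.1}$ | $N^{0.6}$ | 0.6 | 0.8 | yes |
| $N^{0.5}$ | polylog | $N^{0.9}$ | 0.5 | 0.9 | yes |
| $N^{0.5}$ | polylog | $N^{0.5}$ | 0.5 | 0.75 | not known |

The first row allows a constant fraction of positions to be partial matches, as in the experiments of [3]. The second and third rows show how noise trades against discrimination. The last row is the noise level of a random background.

## Conclusion

Over a fixed alphabet, best-fit search with a known noise bound can be performed in time $\tilde O(D/\varepsilon^2+K_0)$. Under the CNF hypothesis, and for the decreasing discriminations covered by Proposition 2, the exponent is optimal when $D/\varepsilon^2$ lies between $K_0$ and $N$. In that range the cost is linear in the amount of noise and quadratic in the inverse discrimination. This agrees qualitatively with the greater sensitivity to discrimination that Nasuto and Bishop observed for SDS, although our results concern the problem and not the dynamics of SDS.

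Two questions remain. We have not determined the complexity when $D/\varepsilon^2<K_0$. For constant $\varepsilon$ we have proved no time lower bound. Proposition 3 shows that a polynomial saving independent of $\varepsilon$ exists in that case exactly when one exists for cosine maximisation with constant accuracy.
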